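# How Many Binary Variables Does Lossless Convexification Save?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lossless convexification removes a nonconvex control bound, but nonlinear dynamics still call for a mixed-integer formulation. We ask how many integer variables a formulation needs if, at a fixed final time, it must represent every admissible control and its terminal state to accuracy $\varepsilon$. For smooth control-affine systems with bounded trajectories the answer is $\Theta(\varepsilon^{-1/k})$, where $k$ is the least integer, if one exists, for which a Lie bracket $[f_a,\mathrm{ad}_{f_0}^{k-1}f_b]$ is nonzero at a reachable state. The lower bound holds for mixed-integer convex formulations of any size, and a mixed-integer linear program of polynomial size attains it. Without convexification the answer is always $\Theta(\varepsilon^{-1})$. For the convexified soft landing problem, with thrust as a decision variable, $k=4$ under nonlinear gravity alone, $k=2$ with drag, and $k=1$ with mass depletion.**

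## I. Introduction

This paper concerns the number of integer variables needed to model a nonlinear control system. The motivating example is soft landing, in which the thrust magnitude has a nonzero lower bound and the vehicle moves under nonlinear gravity and drag. The thrust bound and the dynamics are both nonconvex, and a Mixed Integer Linear Program (MILP) spends binary variables on each.

Lossless convexification removes the first source of nonconvexity. It was introduced for constant gravity in [2], extended to linear systems in [1], and analyzed in discrete time in [14]. Blackmore, Açıkmeşe and Carson [7] extended it to nonlinear dynamics, which they approximated by piecewise linear functions in a MILP. They argued that the resulting program has far fewer binary variables than one based on a stay-out region [16] or on polar coordinates. That argument compares particular formulations. We ask how large the saving is when each problem is given its best possible formulation, and we determine the order of the saving from a single Lie bracket. Under the assumptions stated below, the optimal counts for soft landing at accuracy $\varepsilon$ are as follows.

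| Dynamics | Original problem | Convexified problem |
|---|---|---|
| Nonlinear gravity, constant mass, no drag | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/4})$ |
| Drag, constant mass | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1/2})$ |
| Mass depletion | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1})$ |

The MILP of [7] belongs to the first row. It has one binary variable per time step and altitude band. The usual error estimates call for $\varepsilon^{-1}$ steps and $\varepsilon^{-1/2}$ bands, hence $\varepsilon^{-3/2}$ binary variables. Logarithmic formulations of piecewise linear functions [18], [5] reduce this to $\varepsilon^{-1}\log(1/\varepsilon)$. We reach $\varepsilon^{-1/4}$ and prove that this order cannot be improved.

Several of our tools come from earlier work. The lower bounds use the midpoint lemma of Lubin, Vielma and Zadik [13]. Our brackets are those of the Goh and generalized Legendre–Clebsch conditions [9], [12]. Beauchard and Marbach [6] related such brackets to norms of iterated primitives of the control in their study of controllability. The upper bound combines a covering in the manner of Kolmogorov and Tikhomirov [11] with Valiant's linear encoding of circuits [17], [4]. Entropy has been used to bound the size of finite abstractions [8], but it cannot give our lower bounds, because a linear system has many trajectories and needs no integer variables. We know of no earlier matching bounds on the integer variables needed by a nonlinear control system.

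Section II contains the main theorem. Section III applies it to the two vehicles of [7], and Section IV treats the two alternatives to convexification. The Appendix constructs the MILP.

## II. Counting Integer Variables

We fix the final time, scale it to one, and consider the system

$$\dot x=f_0(x)+\sum_{a=1}^{n_w}w_af_a(x),\qquad x(0)=x_0\in\mathbb R^{n_x}. \tag{1}$$

Explicit time dependence can be included by appending $t$ to the state. In the applications $w=(u,\Gamma)$, $0<\rho_1<\rho_2$, and $\mathcal F$ is a convex target set.

*Problem 1 (Original):* Minimize $\int_0^1\Gamma\,dt$ subject to (1), $x(1)\in\mathcal F$, and

$$w(t)\in W_0\triangleq\{(u,\Gamma):\|u\|=\Gamma,\ \rho_1\le\Gamma\le\rho_2\}\quad\text{a.e.}$$

*Problem 2 (Convexified):* Solve Problem 1 with $W_0$ replaced by

$$W=\{(u,\Gamma):\|u\|\le\Gamma,\ \rho_1\le\Gamma\le\rho_2\}. \tag{2}$$

Conditions under which this relaxation is lossless are given in [7]. Our counts do not depend on them. In this section $W$ may be any set allowed by the following standing assumption. A measurable control with values in $W$ is called *admissible*.

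*Condition 1:* The set $W$ is compact and convex with nonempty interior. The fields $f_0,\dots,f_{n_w}$ have locally Lipschitz first derivatives on an open set. The trajectories of all admissible controls exist on $[0,1]$ and stay in one compact subset of that set.

We write $x_w$ for the trajectory of $w$, $E(w)=x_w(1)$ for its terminal state, and $\Phi_w(t,s)$ for the transition matrix of (1) linearized along $x_w$. The set of all points $x_w(t)$ with $w$ admissible is $\mathcal R$. The $j$-fold primitive of $v$, with zero initial values, is $v^{[j]}$, and

$$\|v\|_*\triangleq\max_t\|v^{[1]}(t)\|.$$

The letters $c,C$ denote positive constants that may depend on the system but not on $\varepsilon$. Asymptotic statements refer to $\varepsilon\to0$.

A set $S$ is *mixed-integer convex with $d$ integer variables* if

$$S=\{p:(p,q,z)\in M\text{ for some }q\text{ and some }z\in\mathbb Z^d\}$$

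for a convex set $M$. The variables $p$ and $q$ may be infinite-dimensional, and $z$ may be unbounded.

*Definition 1:* An *$\varepsilon$-encoding* is a mixed-integer convex set $S$ of pairs $(w,y)$ such that:

1. If $(w,y)\in S$, then $w$ is admissible and $\|y-E(w)\|\le\varepsilon$.
2. For every admissible $w$ there is $(w',y)\in S$ with $\|w-w'\|_*\le\varepsilon$.

The least number of integer variables in an $\varepsilon$-encoding is $\nu(\varepsilon)$.

The first requirement says that the predictions are accurate. The second says that no maneuver has been lost, so that the target, the cost and any convex side constraints can be chosen afterward. It permits a zero-order hold and a polygonal approximation of $W$. Formulations such as that of [7] are designed to meet both requirements.

To state the result, let $[X,Y]=(DY)X-(DX)Y$, and put $f_b^0=f_b$ and $f_b^{j+1}=[f_0,f_b^j]$.

*Definition 2:* The *order* of a $C^\infty$ system is the least $k\ge1$ such that $[f_a,f_b^{k-1}]$ is nonzero somewhere on $\mathcal R$ for some $a,b\ge1$. If there is no such $k$, the order is infinite.

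We need three lemmas. The first is a standard stability estimate; see, for example, [15].

*Lemma 1:* The quantities $x_w(t)$ and $\Phi_w(t,s)$ are Lipschitz functions of the admissible control $w$ in the norm $\|\cdot\|_*$, uniformly in $t$ and $s$.

*Proof:* Subtract the integral equations for $w$ and $w'$, and let $v=w-w'$. The resulting terms are bounded by $C\int_0^t\|x_w-x_{w'}\|$, except for $\sum_a\int_0^tv_af_a(x_{w'})$. Since $f_a(x_{w'}(\cdot))$ is Lipschitz, integration by parts bounds this term by $C\|v\|_*$. Gronwall's inequality gives the claim for $x_w$. The argument uses only that the fields are locally Lipschitz, so it also applies to the state augmented by $\Phi_w(t,0)$ and its inverse. ∎

For a smooth field $Z$, define $A_Z(t;w)=\Phi_w(1,t)Z(x_w(t))$. The variational equation gives

$$DE(w)v=\sum_b\int_0^1A_{f_b}v_b\,dt,\qquad \dot A_Z=A_{[f_0,Z]}+\sum_aw_aA_{[f_a,Z]}. \tag{3}$$

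*Lemma 2:* Suppose the system is $C^\infty$ and has order at least $k$. Put $B_{ab}=[f_a,f_b^{k-1}]$. Then $B_{ba}=(-1)^kB_{ab}$ on $\mathcal R$, and for admissible $w$,

$$\begin{aligned}DE(w)v={}&\sum_b\sum_{j=0}^{k-1}(-1)^jf_b^j(E(w))\,v_b^{[j+1]}(1)\\&+(-1)^k\sum_b\int_0^1\Big(A_{f_b^k}+\sum_aw_aA_{B_{ab}}\Big)v_b^{[k]}\,dt.\end{aligned} \tag{4}$$

*Proof:* For $j\le k-2$ the fields $[f_a,f_b^j]$ vanish on $\mathcal R$, so (3) gives $\dot A_{f_b^j}=A_{f_b^{j+1}}$. Integrating by parts $k$ times yields (4).

Next suppose that $Z$ vanishes on $\mathcal R$. From a point reached before time one, apply a constant control $\omega\in W$. By (3), $[f_0,Z]+\sum_a\omega_a[f_a,Z]$ vanishes at that point. Since $W$ has interior, $[f_0,Z]$ vanishes there, and by continuity it vanishes on all of $\mathcal R$. The Jacobi identity reads

$$[f_a^{i+1},f_b^j]+[f_a^i,f_b^{j+1}]=[f_0,[f_a^i,f_b^j]].$$

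Induction on $i$ shows that $[f_a^i,f_b^j]=0$ on $\mathcal R$ whenever $i+j\le k-2$. Applying the identity with $i+j=k-2$ then gives $[f_a^{k-1},f_b]=(-1)^{k-1}B_{ab}$ on $\mathcal R$. The left side is $-B_{ba}$. ∎

The next lemma is a form of the midpoint lemma of [13].

*Lemma 3:* Let $S$ be mixed-integer convex with $d$ integer variables, and let $p_\sigma\in S$ for $\sigma\in\{-1,1\}^N$. If $\frac12(p_\sigma+p_{\sigma'})\notin S$ whenever $\sigma\ne\sigma'$, then $d\ge N$. If this holds whenever $\sigma$ and $\sigma'$ differ in at least $N/4$ places, then $d\ge N/8$.

*Proof:* Choose an integer vector $z_\sigma$ for each $p_\sigma$, and divide the indices into $2^d$ classes according to $z_\sigma$ modulo 2. The midpoint of two points in the same class belongs to $S$. In the first case each class therefore has at most one element. In the second it lies in a Hamming ball of radius $N/4$, which has at most $2^Ne^{-N/8}$ elements by Hoeffding's inequality. ∎

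We can now state the main result.

*Theorem 1:* Let Condition 1 hold with $C^\infty$ fields, and let $k\ge1$ be an integer.

(a) If the order is at least $k$, there is an $\varepsilon$-encoding given by a MILP with $O(\varepsilon^{-1/k})$ binary variables and size polynomial in $1/\varepsilon$.

(b) If the order equals $k$, then $\nu(\varepsilon)\ge c\,\varepsilon^{-1/k}$ for all small $\varepsilon$. Hence $\nu(\varepsilon)=\Theta(\varepsilon^{-1/k})$.

(c) If the order is infinite and the fields are analytic, then $\nu(\varepsilon)=O(\log(1/\varepsilon))$.

*Proof:* (a) Integrating (4) along the segment between two admissible controls gives

$$\|E(w+v)-E(w)\|\le C\Big(\max_t\|v^{[k]}(t)\|+\sum_{j=1}^k\|v^{[j]}(1)\|\Big). \tag{5}$$

The binary variables therefore need only record the quantities on the right to accuracy $\varepsilon$. Appendices A and B construct a MILP that does so.

(b) Choose a point $x^*$, reached at a time $t_0<1$, at which some $B_{ab}$ is nonzero. Let $\bar w$ steer to $x^*$ at time $t_0$ and equal a fixed interior point $\omega$ of $W$ afterward.

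We first find $\psi\in C_c^\infty((0,1),\mathbb R^{n_w})$ such that

$$\zeta\triangleq\sum_{a,b}B_{ab}(x^*)\int_0^1\psi_a^{(k)}\psi_b\,dt\ne0.$$

Suppose that $\zeta=0$ for every $\psi$. Polarize in the directions $\alpha e_a$ and $\beta e_b$, where $\alpha,\beta$ are scalar test functions. Since $B_{ba}=(-1)^kB_{ab}$ and $\int\beta^{(k)}\alpha=(-1)^k\int\alpha^{(k)}\beta$, we obtain $2B_{ab}(x^*)\int\alpha^{(k)}\beta=0$ for all $\alpha,\beta,a,b$. This contradicts the choice of $x^*$. Scale $\psi$ so that $\omega\pm\psi^{(k)}$ takes values in $W$.

Divide a window $[t_0,t_0+\tau]\subset[0,1]$ into $N$ blocks of length $h=\tau/N$, starting at times $t_1,\dots,t_N$. Define the admissible controls

$$w_\sigma(t)=\bar w(t)+\sum_{i=1}^N\sigma_i\,\psi^{(k)}\Big(\frac{t-t_i}{h}\Big),\qquad\sigma\in\{-1,1\}^N.$$

Suppose that $\sigma$ and $\sigma'$ differ in $s\ge N/4$ places, and put $w=\frac12(w_\sigma+w_{\sigma'})$ and $v=\frac12(w_\sigma-w_{\sigma'})$. For $j\le k$, the primitive $v^{[j]}$ equals $\sigma_ih^j\psi^{(k-j)}((t-t_i)/h)$ on those $s$ blocks and vanishes elsewhere. Thus the boundary terms in (4) vanish, and $\int\|v^{[k]}\|=O(sh^{k+1})$. Here and below, the implied constants do not depend on $\tau$, $N$, $\sigma$ or $\sigma'$.

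For $|\theta|\le1$ we have $\|w+\theta v-\bar w\|_*=O(h)$. By Lemma 1, evaluating the functions $A_Z$ in (4) at $\bar w$ instead of $w+\theta v$ changes them by $O(h)$. Hence

$$\frac{d}{d\theta}E(w+\theta v)=P+(-1)^k\theta\sum_{a,b}\int_0^1A_{B_{ab}}(t;\bar w)\,v_av_b^{[k]}\,dt+O(sh^{k+2}),$$

where $P$ does not depend on $\theta$. On the window, $A_{B_{ab}}(t;\bar w)=\Phi_{\bar w}(1,t_0)B_{ab}(x^*)+O(\tau)$. Integrating in $\theta$ and using $h\le\tau$, we find

$$\frac{E(w_\sigma)+E(w_{\sigma'})}2-E(w)=\frac{(-1)^k}{2}\,sh^{k+1}\big(\Phi_{\bar w}(1,t_0)\zeta+O(\tau)\big). \tag{6}$$

The transition matrix is invertible, and $sh\ge\tau/4$. We can therefore fix $\tau$ so small that (6) has norm at least $c_1h^k$, with $c_1>0$ independent of $N$.

Now let $S$ be an $\varepsilon$-encoding. Choose $(w'_\sigma,y_\sigma)\in S$ with $\|w'_\sigma-w_\sigma\|_*\le\varepsilon$. By Lemma 1, $y_\sigma=E(w_\sigma)+O(\varepsilon)$. If the midpoint of the points chosen for $\sigma$ and $\sigma'$ lies in $S$, then also $\frac12(y_\sigma+y_{\sigma'})=E(w)+O(\varepsilon)$. This forces $c_1h^k\le C_1\varepsilon$ for a constant $C_1$. Take the largest $N$ with $c_1(\tau/N)^k>C_1\varepsilon$. Lemma 3 gives $d\ge N/8\ge c\,\varepsilon^{-1/k}$.

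(c) By (3), the $j$th time derivative of $\Phi_w(t,0)^{-1}f_b(x_w(t))$ is $\Phi_w(t,0)^{-1}f_b^j(x_w(t))$. The fields $f_b^j$ are the time derivatives of the pullback of $f_b$ under the analytic flow of $f_0$. Cauchy's estimates therefore bound them by $C^{j+1}j!$ on $\mathcal R$. It follows that $\Phi_w(t,0)^{-1}f_b(x_w(t))$ is analytic in $t$. Its derivatives at zero are $f_b^j(x_0)$, so it does not depend on $w$.

Consequently $DE(w)v=\Phi_w(1,0)Lv$ for one fixed linear map $L$ into $\mathbb R^{n_x}$, and $\|E(w)-E(w')\|\le C\|L(w-w')\|$. Use $O(\log(1/\varepsilon))$ binary variables to select a cube of side $c\varepsilon$ containing $Lw$. Assign to each cube the terminal state of one admissible control that $L$ maps into it. ∎

Every order occurs. The system $\xi^{(p)}=w_1$, $\dot y=\xi^2$ has order $2p$, and the system $\xi^{(p)}=w_1$, $\eta^{(p)}=w_2$, $\dot y=\xi\dot\eta$ has order $2p-1$.

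*Remark 1:* In the proof of (b), the perturbation and its first $k$ primitives vanish outside the window. Smoothness beyond Condition 1, and the vanishing of the lower brackets, are therefore needed only near $x^*$. For $k=1$, part (a) needs only Condition 1, since (5) is then Lemma 1. These observations let us treat quadratic drag, which is not twice differentiable at zero velocity.

## III. Practical Examples

Throughout this section $W$ is given by (2) and Condition 1 is assumed.

### A. Minimum-fuel landing

The convexified landing dynamics of [7] are

$$\ddot r=g(r)-C_D(r)\|\dot r\|\dot r+u/m,\qquad\dot m=-\beta\Gamma, \tag{7}$$

where $g$ and $C_D$ are smooth and $m>0$.

*Corollary 1:* For the system (7):

(a) If $\beta>0$, then $\nu(\varepsilon)=\Theta(\varepsilon^{-1})$.

(b) If $\beta=0$ and $C_D\ne0$ at some reachable position, then $\nu(\varepsilon)=\Theta(\varepsilon^{-1/2})$.

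(c) If $\beta=0$, $C_D\equiv0$, and $D^2g\ne0$ at some reachable position, then $\nu(\varepsilon)=\Theta(\varepsilon^{-1/4})$.

*Proof:* Every reachable state is a limit of states that are reached before time one and have $\dot r\ne0$. The fields are smooth near such states, so Remark 1 applies.

In the coordinates $(r,\dot r,m)$ the control fields are $f_a=(0,e_a/m,0)$ and $f_\Gamma=(0,0,-\beta)$. Their bracket is $[f_\Gamma,f_a]=(0,\beta e_a/m^2,0)$, which proves (a).

If $\beta=0$, we scale $m$ to one and drop it from the state. Write (7) as

$$\ddot r=u+G(r,\dot r). \tag{8}$$

The control fields are now constant and commute, and

$$[f_a,f_b^1]=-(0,\partial_{\dot r_a}\partial_{\dot r_b}G).$$

Some such bracket is nonzero wherever $C_D\ne0$ and $\dot r\ne0$. This gives the lower bound in (b). The upper bound is proved in Appendix C under Condition 1 alone.

In case (c), direct calculation gives

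$$f_b^1=-(e_b,0),\qquad f_b^2=(0,\partial_bg),\qquad f_b^3=(-\partial_bg,\ (D\partial_bg)\dot r).$$

Bracketing with $f_a$ differentiates with respect to $\dot r_a$. The first nonzero bracket is thus $[f_a,f_b^3]=(0,\partial_a\partial_bg)$, and the order is four. ∎

Mass depletion is therefore much more expensive to encode than gravity at high accuracy. The constant in (a) depends on $\beta$, so the difference may appear late when little fuel is burned.

### B. Velocity-controlled aircraft

The aircraft of [7] obeys $\ddot r=\kappa(u-\dot r)-C_D\|\dot r\|\dot r$ with constants $\kappa>0$ and $C_D\ge0$. After the control is rescaled, this has the form (8). The proof of Corollary 1(b) gives $\nu(\varepsilon)=\Theta(\varepsilon^{-1/2})$ if $C_D>0$. If $C_D=0$, the system is linear and $\nu(\varepsilon)=0$.

### C. Formulations that eliminate the control

Definition 1 requires the control to be a variable of the formulation. One could instead optimize over the total acceleration and move $G$ into the constraints. The next theorem shows that no such substitution improves the rates for (8), provided the formulation still reports the trajectory and the fuel. Let

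$$\mathcal B=\Big\{\Big(x_w(\cdot),\ \int_0^1\Gamma\,dt\Big):w\text{ admissible}\Big\},$$

and measure distances in the norm $\max_t\|x(t)\|+|J|$ on pairs $(x(\cdot),J)$.

*Theorem 2:* In (8), let $G$ be smooth near $x_0$. Suppose that one of the following holds for some unit vector $n$:

- $p=1$, and $\gamma\triangleq n^T\partial^2_{\dot r}G(x_0)[n,n]\ne0$.
- $p=2$, $G$ depends only on $r$, and $\gamma\triangleq n^T\partial_r^2G(x_0)[n,n]\ne0$.

Then the least number of integer variables in a mixed-integer convex set within Hausdorff distance $\varepsilon$ of $\mathcal B$ is $\Theta(\varepsilon^{-1/(2p)})$.

*Proof:* The upper bound is in Appendix C. For the lower bound, replace $n$ by $-n$ if necessary so that $\gamma>0$. Define

$$\Lambda(x,J)=J-n^T(\dot r(1)-\dot r_0)+\int_0^1n^TG(x(t))\,dt,$$

where $\dot r$ denotes the velocity component of $x$. This functional is Lipschitz near $\mathcal B$. On $\mathcal B$ it equals $\int(\Gamma-n^Tu)\,dt\ge0$.

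Divide $[0,\tau]$ into $N$ blocks as before, and fix a small nonzero scalar function $\psi\in C_c^\infty(0,1)$. The controls

$$\Gamma_\sigma(t)=\frac{\rho_1+\rho_2}2+\sum_i\sigma_i\psi^{(p)}\Big(\frac{t-t_i}h\Big),\qquad u_\sigma=\Gamma_\sigma n,$$

are admissible and give points $(x_\sigma,J_\sigma)\in\mathcal B$ with $\Lambda=0$. Suppose that $\sigma$ and $\sigma'$ differ in at least $N/4$ places, and put $\chi=\frac12(\Gamma_\sigma-\Gamma_{\sigma'})^{[p]}$. Then $\chi$ is supported in $[0,\tau]$, $|\chi|\le Ch^p$, and $\int\chi^2\ge c\tau h^{2p}$.

Write the two trajectories as $\bar x\pm\eta$. Integrate the difference of their equations $p$ times and apply Gronwall's inequality, using $\int|\chi|\le C\tau h^p$. For $p=1$ this gives $\eta=(0,n\chi)+O(\tau h)$. For $p=2$ it shows that the position component of $\eta$ is $n\chi+O(\tau h^2)$. Both estimates hold uniformly on $[0,1]$.

At the midpoint of the two points of $\mathcal B$,

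$$\Lambda=\int_0^1n^T\Big(G(\bar x)-\frac{G(\bar x+\eta)+G(\bar x-\eta)}2\Big)dt.$$

On $[0,\tau]$ the trajectories are within $O(\tau)$ of $x_0$, so the integrand is $-\frac12\gamma\chi^2+O(\tau h^{2p})$. On $[\tau,1]$ it is $O(\tau^2h^{2p})$, because $DG$ is Lipschitz. Thus $\Lambda\le-(c\tau-C\tau^2)h^{2p}$. For a small fixed $\tau$ and all large $N$, the midpoint is at distance at least $c_2h^{2p}$ from $\mathcal B$.

Let $S$ be within Hausdorff distance $\varepsilon$ of $\mathcal B$, and choose a point of $S$ within $2\varepsilon$ of each $(x_\sigma,J_\sigma)$. If $c_2h^{2p}>3\varepsilon$, the corresponding midpoints are not in $S$. Lemma 3, with the largest such $N$, completes the proof. ∎

The case $p=1$ covers drag when $C_D(r_0)>0$ and $\dot r_0\ne0$, since $n=-\dot r_0/\|\dot r_0\|$ gives $\gamma=2C_D(r_0)$. The case $p=2$ covers every potential field with $D^2g(r_0)\ne0$, since the third derivative of the potential is a nonzero symmetric form. This includes inverse-square gravity.

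## IV. Discussion

We now turn to the two alternatives to convexification considered in [7]. The first encodes the nonconvex control set directly. Let $\nu_0(\varepsilon)$ be defined as in Definition 1 with $W_0$ in place of $W$.

The second uses polar coordinates. For planar $u$, set $w=(\Gamma\cos\theta,\Gamma\sin\theta,\Gamma)$ with $\Gamma\in[\rho_1,\rho_2]$ and $\theta\in[-\pi,\pi]$. Let $\nu_{\rm pol}(\varepsilon)$ be defined like $\nu_0(\varepsilon)$, except that the set is required to be mixed-integer convex in the variables $(\Gamma(\cdot),\theta(\cdot),y)$.

*Theorem 3:* Let Condition 1 hold with $W$ given by (2). Then $\nu_0(\varepsilon)=\Theta(\varepsilon^{-1})$, and

$$\nu_0(\varepsilon)\ge\frac{\rho_1^2}{4\rho_2\varepsilon}-1.$$

If $u$ is planar and $f_1(x_0)\ne0$, then also $\nu_{\rm pol}(\varepsilon)=\Theta(\varepsilon^{-1})$.

*Proof:* The labels of Appendix B with $k=1$ cover the controls by $2^{O(1/\varepsilon)}$ classes of diameter at most $\varepsilon$ in $\|\cdot\|_*$. From each class that contains a $W_0$-valued control, select one and pair it with its terminal state. Any set of at most $2^d$ points can be described with $d$ binary variables: attach distinct binary vectors to the points and take the convex hull. This proves both upper bounds.

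For the lower bounds, suppose that $u$ is constant with norm $\rho_2$ on an interval $I$. If $\|u'\|\le\rho_2$ and $\|u-u'\|_*\le\varepsilon$, then

$$\int_I\|u'-u\|^2dt\le2\int_Iu^T(u-u')\,dt\le4\rho_2\varepsilon. \tag{9}$$

Divide $[0,1]$ into $N$ equal blocks, and let $u_\sigma=\sigma_i\rho_2e_1$ on block $i$. Choose an approximation of each $u_\sigma$ from the encoding. On a block where $\sigma$ and $\sigma'$ differ, (9) shows that the mean $\bar u$ of their approximations satisfies $\int\|\bar u\|^2\le4\rho_2\varepsilon$. This violates $\|\bar u\|\ge\rho_1$ whenever $\rho_1^2/N>4\rho_2\varepsilon$. Lemma 3 gives the bound on $\nu_0$.

For polar coordinates, divide $[0,\tau]$ into $N=\lfloor\tau^3/\varepsilon\rfloor$ blocks of length $h$. Take reference controls with $\Gamma=\rho_2$, with $\theta_\sigma=\sigma_i\pi/2$ on block $i$, and with $\theta_\sigma=0$ after time $\tau$. These angles avoid $\pm\pi$, so their approximations satisfy

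$$|\Gamma'-\rho_2|+|\theta'-\theta_\sigma|\le C\|u'-u_\sigma\|.$$

By (9) and the Cauchy–Schwarz inequality, the $L^1$ error in the polar variables is

$$O(N\sqrt{h\varepsilon}+\sqrt\varepsilon)=O(\tau^2+\sqrt\varepsilon). \tag{10}$$

Suppose that $\sigma$ and $\sigma'$ differ in $s\ge N/4$ places. Let $\hat w$ be the control obtained by averaging their reference controls in polar coordinates. Then $\hat w-\frac12(w_\sigma+w_{\sigma'})$ equals $(\rho_2,0,0)$ on those $s$ blocks and zero elsewhere. All three controls equal $\bar w=(\rho_2,0,\rho_2)$ after time $\tau$. By (3) and Lemma 1,

$$E(\hat w)-\frac{E(w_\sigma)+E(w_{\sigma'})}2=\rho_2sh\,\Phi_{\bar w}(1,0)f_1(x_0)+O(\tau^2).$$

The leading term has norm at least $c\tau$. If the midpoint of the two approximations were in the encoding, then (10) and Lemma 1 would bound the left side by $O(\tau^2+\sqrt\varepsilon)$. This is impossible for a small fixed $\tau$ and all small $\varepsilon$. Lemma 3 gives $\nu_{\rm pol}\ge N/8$. ∎

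Theorems 1 and 3 together answer the question in the title.

*Corollary 2:* Let Condition 1 hold with $C^\infty$ fields and $W$ given by (2). If all brackets $[f_a,f_b]$ with $a,b\ge1$ vanish on $\mathcal R$, then $\nu_0(\varepsilon)/\nu(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for small $\varepsilon$, where the ratio is infinite if $\nu(\varepsilon)=0$. Otherwise the ratio stays bounded.

These results concern the number of integer variables in a reusable formulation, and they are not bounds on the time needed to solve one instance. Our MILP has polynomial size for a fixed system, but the degree is large and we do not claim that it is fast in practice. Finally, Corollary 1(a) assumes that thrust is a decision variable. It does not cover the logarithmic mass substitution of [2], which changes the control variables.

## V. Conclusion

For smooth control-affine systems of finite order $k$ at a fixed final time, an $\varepsilon$-encoding of the convexified problem needs $\Theta(\varepsilon^{-1/k})$ integer variables, while the original problem needs $\Theta(\varepsilon^{-1})$. Convexification thus saves more than a constant factor exactly when the control fields commute on the reachable set. For constant-mass landing in nonlinear gravity without drag, the optimal count falls to the order of its fourth root.

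## Appendix

We construct the MILP of Theorem 1(a). Let $h=1/N$ and $\delta=h^k$. Every error below is $O(\delta)$, so it suffices to take an integer $N=\Theta(\varepsilon^{-1/k})$.

### A. Time discretization

Restrict $w$ to be constant on intervals of length $\delta$. Write each of its values as a convex combination of the $O(\delta^{-n_w})$ points of $W\cap\delta\mathbb Z^{n_w}$. Since $W$ is convex and has interior, every point of $W$ is within $O(\delta)$ of one of these points. Averaging an admissible control over each interval and then rounding changes it by $O(\delta)$ in $\|\cdot\|_*$. The second requirement of Definition 1 therefore holds as long as no discretized control is excluded.

### B. MILP formulation

Let $K=4+\max_{\omega\in W}\|\omega\|_\infty$. For $1\le j\le k$ and $0\le i<N$, introduce integer vectors $z_i^j$ and $\hat z^j$ with $\|z_i^j\|_\infty\le K$ and $\|\hat z^j\|_\infty\le K/\delta$. Written in binary, they take $O(N+\log(1/\delta))=O(N)$ binary variables. We call their values the *label*. With $q_0^j=0$, impose

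$$q_{i+1}^j=\sum_{l=0}^{j-1}\frac{q_i^{j-l}}{l!}+z_i^j, \tag{11}$$

$$\|w^{[j]}((i+1)h)-h^jq_{i+1}^j\|_\infty\le h^j,\qquad\|w^{[j]}(1)-\delta\hat z^j\|_\infty\le\delta. \tag{12}$$

These constraints are linear, with rational coefficients of polynomial bit length.

Every admissible control has a label. To see this, suppose that the first inequality in (12) holds at time $ih$ for all $j$. Taylor's formula gives

$$\Big\|h^{-j}w^{[j]}((i+1)h)-\sum_{l<j}\frac{q_i^{j-l}}{l!}\Big\|_\infty\le\sum_{l<j}\frac1{l!}+\max_{\omega\in W}\|\omega\|_\infty\le K-1.$$

Rounding the vector on the left gives a valid $z_i^j$. Rounding $w^{[j]}(1)/\delta$ gives $\hat z^j$.

If $v$ is the difference of two controls with the same label, then (12) and Taylor's formula give

$$\max_t\|v^{[j]}(t)\|\le Ch^j,\qquad\|v^{[j]}(1)\|\le C\delta,\qquad1\le j\le k. \tag{13}$$

By (5), the label determines $E(w)$ to within $O(\delta)$.

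It remains to make $y$ a suitable function of the label without adding integer variables. The following procedure computes such a function in time polynomial in $1/\delta$.

1. Find a discretized control $w^\circ$ with the given label by linear programming [10]. If there is none, the output is irrelevant, since the constraints above are infeasible.
2. Integrate (1) for $w^\circ$ by Euler's method with step $\delta$, rounding the state to accuracy $\delta^2$. Read the fields from a fixed table of their values, stored to accuracy $\delta$ on a grid of spacing $\delta$ over a neighborhood of $\mathcal R$.

The table has $O(\delta^{-n_x})$ entries. Each step has error $O(\delta^2)$, so the output is $E(w^\circ)+O(\delta)$.

A polynomial-time procedure with a table of polynomial size is computed by a Boolean circuit of polynomial size [3]. We now use Valiant's construction [17], in the form of [4, Lemma 1]: a circuit with $s$ gates is described by $4s$ linear inequalities in its inputs and $s$ continuous variables, and for each binary input their unique solution is the vector of gate values. Add these inequalities, and let $y$ be the linear function of the output bits that represents the computed state. Then $\|y-E(w)\|=O(\delta)$, which proves Theorem 1(a).

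### C. Prediction of the whole trajectory

For the system (8), use the labels above with $k=2$, or with $k=4$ if $G$ depends only on $r$. Let $x^\circ=(r^\circ,\dot r^\circ)$ be the trajectory of $w^\circ$. For a control $w$ with the same label, define $y(\cdot)$ by

$$\dot y=f_0(x^\circ)+Df_0(x^\circ)(y-x^\circ)+(0,u),\qquad y(0)=x_0. \tag{14}$$

If $k=2$, Lemma 1 and (13) give $x_w-x^\circ=O(h)$. Since $Df_0$ is Lipschitz, $x_w$ satisfies (14) with a residual of $O(h^2)=O(\delta)$.

If $k=4$, the position difference satisfies

$$r_w-r^\circ=(u-u^\circ)^{[2]}+\big(G(r_w)-G(r^\circ)\big)^{[2]}.$$

By (13) and Gronwall's inequality it is $O(h^2)$. The residual involves only the position, so it is $O(h^4)=O(\delta)$. In both cases $\max_t\|y(t)-x_w(t)\|=O(\delta)$.

Discretize (14) by Euler's method with step $\delta$, and interpolate linearly. With an additional table for $Df_0$, the circuit can output the coefficients of this recursion in binary, to accuracy $O(\delta)$. These coefficients approximate Lipschitz functions of time, so the total error remains $O(\delta)$. Each product of an output bit and a bounded continuous variable is represented exactly by four linear inequalities.

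The result is a MILP of polynomial size with $O(\varepsilon^{-1/k})$ binary variables. It predicts the whole trajectory to within $\varepsilon$ and the fuel exactly. Together with Appendix A and Lemma 1, this proves the upper bounds in Corollary 1(b) and Theorem 2.
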